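# Step sizes beyond the demimetric bound for split common fixed point problems with generalized hybrid mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration $x_{n+1}=P_C(I-\lambda A^*(I-T)A)x_n$ for a consistent split common fixed point problem in Hilbert spaces, where $T$ is $(\alpha,\beta)$-generalized hybrid with $\alpha\ge\beta$ and $\alpha+\beta\ge1$. The theory of demimetric mappings permits $\lambda\|A\|^2<1$, and for longer steps the iterates need not be Fejér monotone. We prove weak convergence for every constant step size with
$$0<\lambda\|A\|^2<\frac{4\alpha}{4\alpha-\min\{\alpha+\beta-1,\ 2|\alpha-\beta-1|\}}.$$
The constant is optimal for all these $(\alpha,\beta)$ if $T$ may have any weakly closed domain containing the points $Ax_n$. It is also optimal for everywhere defined $T$ if $\alpha+\beta-1\le2|\alpha-\beta-1|$, $\alpha=\beta$, or $\alpha-\beta=1$. In particular, when the projection $P_Q$ in the CQ algorithm is replaced by an arbitrary nonexpansive retraction onto $Q$, the exact range is $0<\lambda\|A\|^2<4/3$.

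*Mathematics Subject Classification.* 47H09, 47J25.

*Key words and phrases.* Generalized hybrid mapping, demimetric mapping, split common fixed point problem, CQ algorithm, step size.

## 1. Introduction

In this article, $H$, $H_1$, and $H_2$ are real Hilbert spaces, $I$ is the identity mapping, and $F(T)$ is the fixed point set of a mapping $T$. We write $P_C$ for the metric projection onto a nonempty closed convex set $C$.

Let $A:H_1\to H_2$ be a nonzero bounded linear operator with adjoint $A^*$. Given closed convex sets $C\subset H_1$ and $Q\subset H_2$, the *split feasibility problem* [7] asks for a point of $C\cap A^{-1}Q$. Replacing $Q$ by a fixed point set gives a *split common fixed point problem* [8, 15]:
$$\text{Find an element }\ \overline x\in\Omega\equiv C\cap A^{-1}F(T).\tag{1.1}$$
The basic method for (1.1) is
$$x_1\in C,\qquad x_{n+1}=P_C\big(I-\lambda A^*(I-T)A\big)x_n\quad\text{for all }n\in\mathbb N.\tag{1.2}$$
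For $T=P_Q$, this is Byrne's CQ algorithm [3], whose step size range is $0<\lambda\|A\|^2<2$.

Let $D$ be a nonempty subset of $H$. Following Kocourek, Takahashi, and Yao [10], a mapping $T:D\to H$ is called *$(\alpha,\beta)$-generalized hybrid* if
$$\alpha\|Tu-Tv\|^2+(1-\alpha)\|u-Tv\|^2\le\beta\|Tu-v\|^2+(1-\beta)\|u-v\|^2\tag{1.3}$$
for all $u,v\in D$. The pairs $(1,0)$, $(2,1)$, and $(\frac32,\frac12)$ give the nonexpansive, nonspreading [11], and hybrid [18] mappings. The pair $(1,1)$ gives, among mappings of $H$ into itself, the quasi-nonexpansive retractions. We call $(\alpha,\beta)$ *admissible* if $\alpha\ge\beta$ and $\alpha+\beta\ge1$. Remark 3.2 deals with the other pairs.

Takahashi [19] called a mapping $T$ with a fixed point *$\eta$-demimetric*, where $\eta<1$, if
$$(1-\eta)\|u-Tu\|^2\le2\langle u-v,\ u-Tu\rangle\quad\text{for all }u\in D\text{ and }v\in F(T).$$
Kondo and Takahashi [12], extending [20], used this class to solve common fixed point and split common fixed point problems together. Their main theorem contains the following.

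**Theorem 1.1** ([12, 20])**.** *Let $T:H_2\to H_2$ be $\eta$-demimetric, let $I-T$ be demiclosed at zero, and suppose that $\Omega\ne\emptyset$. If $0<a<1$ and $0<\lambda\|A\|^2<1-\eta$, then every sequence in $C$ satisfying*
$$x_{n+1}=ax_n+(1-a)P_C\big(I-\lambda A^*(I-T)A\big)x_n$$
*converges weakly to a point of $\Omega$.*

A generalized hybrid mapping with a fixed point enters this theory as a $0$-demimetric mapping. The resulting condition is $\lambda\|A\|^2<1$, whatever $\alpha$ and $\beta$ are. The same range is known for (1.2) itself; see, for instance, [5]. Cegielski [4] and Cegielski, Reich, and Zalas [6] allow a larger relaxation parameter in one factor of a product. They compensate in the other factor or by damping the product, so that the iterates remain Fejér monotone.

For (1.2), this approach cannot go further. By Example 2.1, the value $\eta=0$ is best possible for every admissible pair, and Fejér monotonicity can fail as soon as $\lambda\|A\|^2>1$. However, the demimetric inequality uses (1.3) only when one of the two points is fixed. We therefore ask: *how long may the step in (1.2) be when all of (1.3) is used?*

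We show that the answer is given by
$$\Lambda(\alpha,\beta)=\frac{4\alpha}{4\alpha-\min\{\alpha+\beta-1,\ 2|\alpha-\beta-1|\}}.\tag{1.4}$$
For admissible pairs, Theorem 3.1 gives weak convergence when $0<\lambda\|A\|^2<\Lambda(\alpha,\beta)$, and Theorem 3.2 gives periodic orbits beyond this value. In a region of pairs containing all admissible ones in $[0,1]^2$, and on the lines $\alpha=\beta$ and $\alpha-\beta=1$, these orbits come from everywhere defined mappings. For the remaining pairs, our examples have finite domains.

Consequently, for everywhere defined mappings and admissible pairs, the demimetric bound can be exceeded if and only if $\alpha+\beta>1$ and $\alpha-\beta\ne1$. The exceptional line $\alpha-\beta=1$ is the family studied in [1], which contains the nonexpansive, nonspreading, and hybrid mappings. On this line, we find the exact step size at which orbits of each period appear.

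The convergence proof compares each iterate with a geometrically weighted average of its predecessors. This device comes from the multipliers of Zames and Falb [22], which Lessard, Recht, and Packard [13] applied to optimization algorithms. Here we apply it both to (1.3) and to the variational inequality of $P_C$, with the roles of earlier and later iterates exchanged. The resulting terms combine into one positive semidefinite form.

## 2. Preliminaries

Weak convergence is denoted by $\rightharpoonup$. The metric projection satisfies
$$\langle x-P_Cx,\ P_Cx-y\rangle\ge0\quad\text{for all }x\in H\text{ and }y\in C.\tag{2.1}$$
We use Opial's lemma [16] in the following form. Suppose that $\Omega\ne\emptyset$, that $\{\|x_n-z\|\}$ converges for each $z\in\Omega$, and that every weak subsequential limit of $\{x_n\}$ lies in $\Omega$. Then $\{x_n\}$ converges weakly to a point of $\Omega$.

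For $T:D\to H$, put $G=I-T$. For $u\in D$ and $v\in H$, define
$$\phi(u,v)=\|u-v\|^2-\|Tu-v\|^2=2\langle u-v,\ Gu\rangle-\|Gu\|^2.$$
This function is affine in $v$, and it vanishes if $u\in F(T)$. Moreover, $\phi(u,u)=-\|Gu\|^2$.

For an admissible pair, define
$$\gamma=\frac{2\alpha}{1+\alpha-\beta}\ge1,\qquad\kappa=\gamma-1=\frac{\alpha+\beta-1}{1+\alpha-\beta},\qquad\tau=\frac{|\alpha-\beta-1|}{1+\alpha-\beta}\in[0,1].$$
Then (1.4) becomes
$$\Lambda(\alpha,\beta)=\frac{\gamma}{\gamma-\min\{\tau,\kappa/2\}}.\tag{2.2}$$
For $t\in[0,1]$, we consider the condition
$$\frac{1+t}2\,\phi(u,v)+\frac{1-t}2\,\phi(v,u)+\gamma\langle Gu,Gv\rangle\ge0\quad\text{for all }u,v\in D.\tag{$\mathrm H_t$}$$
Combining the inequalities for $(u,v)$ and $(v,u)$ shows that $(\mathrm H_t)$ implies $(\mathrm H_{t'})$ for $0\le t'\le t$.

Assertions (a)–(c) of the next lemma are well known [10]. We include their short proofs because our domains are arbitrary.

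**Lemma 2.1.** *Let $(\alpha,\beta)$ be admissible. A mapping $T:D\to H$ is $(\alpha,\beta)$-generalized hybrid if and only if it satisfies $(\mathrm H_\tau)$. In that case, the following hold:*

(a) *$\phi(u,v)\ge0$ for all $u\in D$ and $v\in F(T)$;*

(b) *if $u_n\in D$, $u_n\rightharpoonup v\in D$, and $Gu_n\to0$, then $v\in F(T)$;*

(c) *if $D$ is closed and convex, then so is $F(T)$.*

*Proof.* We have
$$2\langle Gu,Gv\rangle=\|u-Tv\|^2+\|Tu-v\|^2-\|u-v\|^2-\|Tu-Tv\|^2.$$
Hence, for all real $\alpha$ and $\beta$, inequality (1.3) is the same as
$$(\alpha-\beta)\phi(u,v)+\phi(v,u)+2\alpha\langle Gu,Gv\rangle\ge0.\tag{2.3}$$
Dividing by $1+\alpha-\beta$, and exchanging $u$ and $v$ if $\alpha-\beta<1$, we obtain $(\mathrm H_\tau)$. These steps are reversible.

Taking $v\in F(T)$ in $(\mathrm H_\tau)$ gives (a). Applying $(\mathrm H_\tau)$ to $(v,u_n)$ and letting $n\to\infty$ gives $-\|Gv\|^2\ge0$, which is (b). Finally, $F(T)=\{v\in D:\phi(u,v)\ge0\text{ for all }u\in D\}$, which gives (c). $\square$

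**Example 2.1.** Let $Tu=|u|$ on $\mathbb R$. Then $Gu=2\min\{u,0\}$, so
$$Gu\,Gv\ge0\qquad\text{and}\qquad\phi(u,v)+Gu\,Gv=-4\min\{u,0\}\max\{v,0\}\ge0.$$
Thus $(\mathrm H_1)$ holds for every $\gamma\ge1$, and $T$ is $(\alpha,\beta)$-generalized hybrid for every admissible pair. The points $u=-1$ and $v=0$ show that $T$ is not $\eta$-demimetric for any $\eta<0$.

With $A=I$, $C=\mathbb R$, and $x_1=-1$, the rule (1.2) gives $x_2=2\lambda-1$. If $\lambda>1$, this step moves away from the solution $0$.

The following extension lemma is needed only for counterexamples. Its proof for $t=0$ follows Minty's minimax proof [14] of Kirszbraun's theorem [9].

**Lemma 2.2.** *Let $H$ be finite-dimensional, let $\gamma\ge1$, and let $t\in\{0,1\}$. Every mapping $T:D\to H$ satisfying $(\mathrm H_t)$ has an extension to $H$ satisfying $(\mathrm H_t)$.*

*Proof.* Let $t=1$. The condition says that $\phi(u,\ v-\frac\gamma2Gv)\ge0$ for all $u,v\in D$. Let $K$ be the closed convex hull of $\{v-\frac\gamma2Gv:v\in D\}$. Then $\phi(u,\cdot)\ge0$ on $K$ for each $u\in D$.

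For $u\notin D$, define $Gu=\frac2\gamma(u-P_Ku)$. Then $u-\frac\gamma2Gu\in K$, and (2.1) gives $\phi(u,y)\ge(\gamma-1)\|Gu\|^2\ge0$ for all $y\in K$. Therefore the extension satisfies $(\mathrm H_1)$.

Let $t=0$. The condition reads $M(u,Gu;v,Gv)\ge0$, where
$$M(u,g;v,h)=\langle u-v,\ g-h\rangle-\tfrac12\|g-h\|^2+\kappa\langle g,h\rangle.$$
This expression is symmetric in $(u,g)$ and $(v,h)$, and $M(u,g;u,g)\ge0$. By Zorn's lemma, it suffices to extend $G$ to one point $u\notin D$. The sets $\{g:M(u,g;v,Gv)\ge0\}$, $v\in D$, are compact, so it suffices to show that finitely many of them intersect.

Let $v_1,\dots,v_k\in D$ and $h_i=Gv_i$. For convex weights $\omega_i$ and $h=\sum_i\omega_ih_i$, expansion gives
$$\sum_i\omega_iM(u,h;v_i,h_i)=\frac12\sum_{i,j}\omega_i\omega_jM(v_i,h_i;v_j,h_j)+\frac\kappa2\|h\|^2\ge0.$$
The function $\sum_i\omega_iM(u,g;v_i,h_i)$ is linear in the weights and concave in $g$. The minimax theorem therefore provides a point $g$ in the convex hull of the $h_i$ with $M(u,g;v_i,h_i)\ge0$ for all $i$. $\square$

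We next fix notation for a sequence $\{x_n\}$ that satisfies (1.2) with $Ax_n\in D$ for all $n$. Put $\mu=\lambda\|A\|^2$. Multiplying the inner product of $H_2$ by $\lambda$ preserves (1.3), replaces $A^*$ by $\lambda A^*$, and replaces $\|A\|^2$ by $\mu$. In proofs, we may therefore assume that
$$\lambda=1\qquad\text{and}\qquad\|A\|^2=\mu.\tag{2.4}$$
Under (2.4), write
$$u_n=Ax_n,\quad g_n=Gu_n,\quad d_n=x_n-x_{n+1},\quad\nu_n=d_n-A^*g_n,\quad w_n=(d_n,g_n).$$
From (2.1), we have
$$\langle\nu_n,\ x_{n+1}-y\rangle\ge0\quad\text{for all }y\in C.\tag{2.5}$$
On $H_1\times H_2$, define the symmetric bilinear form
$$E\big((d,g),(d',g')\big)=\langle d,d'\rangle-\langle Ad,g'\rangle-\langle Ad',g\rangle+\mu\langle g,g'\rangle,$$
and put $E(w)=E(w,w)$. As $\|A\|^2=\mu$, this form is positive semidefinite.

**Lemma 2.3.** *Under (2.4), for all $y\in C$ and $n\in\mathbb N$,*
$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2+(\mu-1)\|g_n\|^2-E(w_n)-\phi(u_n,Ay).$$

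*Proof.* Expanding both sides verifies the identity
$$\phi(u_n,Ay)+2\langle\nu_n,\ x_{n+1}-y\rangle=\|x_n-y\|^2-\|x_{n+1}-y\|^2+(\mu-1)\|g_n\|^2-E(w_n).$$
The assertion follows from (2.5). $\square$

## 3. Main theorems

We first prove convergence below the value (1.4), and then construct periodic orbits above it.

**Theorem 3.1.** *Let $H_1$ and $H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be a nonzero bounded linear operator. Let $C\subset H_1$ be nonempty, closed, and convex, and let $D\subset H_2$ be weakly closed. Let $(\alpha,\beta)$ be admissible and let $T:D\to H_2$ be $(\alpha,\beta)$-generalized hybrid. Suppose that*
$$\Omega\equiv C\cap A^{-1}F(T)\ne\emptyset\qquad\text{and}\qquad0<\lambda\|A\|^2<\Lambda(\alpha,\beta).$$
*Let $\{x_n\}$ satisfy (1.2) with $Ax_n\in D$ for all $n\in\mathbb N$, which is automatic if $A(C)\subset D$. Then*
$$\sum_{n=1}^\infty\|(I-T)Ax_n\|^2<\infty,\tag{3.1}$$
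*and $\{x_n\}$ converges weakly to a point $\overline x\in\Omega$. If $D$ is convex, then $\overline x=\lim_{k\to\infty}P_\Omega x_k$.*

*Proof.* Assume (2.4) and fix $z\in\Omega$. Lemmas 2.1(a) and 2.3 give
$$\|x_{n+1}-z\|^2-\|x_n-z\|^2\le(\mu-1)\|g_n\|^2-E(w_n).\tag{3.2}$$
If $\mu<1$, this implies (3.1). We now prove (3.1) for $1\le\mu<\Lambda(\alpha,\beta)$.

*Parameters and averages.* In this case, $t\equiv\min\{\tau,\kappa/2\}$ is positive, and $T$ satisfies $(\mathrm H_t)$. Define
$$p=\frac{1+t}2,\quad q=\frac{1-t}2,\quad\ell=\frac\gamma\mu,\quad\sigma=\ell-2q,\quad s=\frac{2t}\sigma,\quad r=1-s.$$
By (2.2), the assumption $\mu<\Lambda(\alpha,\beta)$ means exactly that $\sigma>\kappa$. As $\kappa\ge2t$, we have $0<s<1$. We will use the identities
$$\ell\mu=\gamma,\qquad\ell=\sigma+2q=\frac{2(p-qr)}s.\tag{3.3}$$

Put $x_0=z$, $u_0=Az$, and $g_0=0$. For $n\ge1$, define convex weights on $\{0,\dots,n-1\}$ by $\pi_n(0)=r^{n-1}$ and $\pi_n(m)=sr^{n-1-m}$ for $1\le m<n$. Set
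$$y_n=\sum_{m<n}\pi_n(m)x_m,\qquad h_n=\sum_{m<n}\pi_n(m)g_m,\qquad\theta_n=\sum_{m<n}\pi_n(m)\phi(u_m,u_n),$$
$$k_n=s(y_n-x_n),\qquad\overline w_n=(k_n,h_n),\qquad\overline\nu_n=k_n-A^*h_n.$$
Then $y_n\in C$, $y_{n+1}=ry_n+sx_n$, and $h_{n+1}=rh_n+sg_n$. Consequently,
$$\overline w_{n+1}=r\overline w_n+sw_n,\qquad\overline\nu_{n+1}=r\overline\nu_n+s\nu_n.\tag{3.4}$$

Fix $N\in\mathbb N$. For $1\le n\le N+1$, define
$$\psi_n=2\max_{0\le j\le N+1}\langle\overline\nu_n,\ x_j-x_n\rangle,$$
$$V_n=\sigma\|x_n-z\|^2+\frac qs\,\theta_n+\frac ps\,\psi_n+\frac\ell{2s}\,E(\overline w_n).$$
We claim that
$$V_{n+1}\le V_n-(\sigma-\kappa)\|g_n\|^2\quad\text{for }1\le n\le N.\tag{3.5}$$

*The increment of $\theta_n$.* As $\phi(u_m,u_{n+1})=\phi(u_m,u_n)+2\langle Ad_n,g_m\rangle$, we have
$$\theta_{n+1}=r\theta_n-s\|g_n\|^2+2\langle Ad_n,h_{n+1}\rangle.$$
Apply $(\mathrm H_t)$ to $(u_n,u_m)$ and average over $m$ with the weights $\pi_n$. This gives
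$$-q\theta_n\le-p\|g_n\|^2-\frac{2p}s\langle Ak_n,g_n\rangle+\gamma\langle g_n,h_n\rangle.$$
Combining these two relations, we obtain
$$\begin{aligned}\frac qs(\theta_{n+1}-\theta_n)\le{}&-\|g_n\|^2+\gamma\langle g_n,h_n\rangle-\frac{2p}s\langle Ak_n,g_n\rangle\\&+\frac{2qr}s\langle Ad_n,h_n\rangle+2q\langle Ad_n,g_n\rangle.\end{aligned}\tag{3.6}$$

*The increment of $\psi_n$.* By (3.4) and (2.5),
$$\psi_{n+1}\le2r\max_{0\le j\le N+1}\langle\overline\nu_n,\ x_j-x_{n+1}\rangle.$$
This maximum is nonnegative, as $j=n+1$ is allowed. We may thus replace $r$ by $1$, which gives $\psi_{n+1}\le\psi_n+2\langle\overline\nu_n,d_n\rangle$. In addition, (2.5) with $y=y_{n+1}$ gives $\langle\nu_n,k_{n+1}\rangle\le0$. Therefore,
$$\begin{aligned}\frac ps(\psi_{n+1}-\psi_n)&\le\frac{2p}s\langle k_n-A^*h_n,\ d_n\rangle-\frac{2q}s\langle d_n-A^*g_n,\ rk_n+sd_n\rangle\\&=\ell\langle k_n,d_n\rangle-\frac{2p}s\langle Ad_n,h_n\rangle+\frac{2qr}s\langle Ak_n,g_n\rangle\\&\quad-2q\|d_n\|^2+2q\langle Ad_n,g_n\rangle.\end{aligned}\tag{3.7}$$

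*Proof of (3.5).* By (3.3), the right-hand sides of (3.6) and (3.7) add up to
$$(2q\mu-1)\|g_n\|^2+\ell E(w_n,\overline w_n)-2qE(w_n).$$
Adding $\sigma$ times (3.2) and using (3.3) again, we find that the first three terms of $V_n$ increase by at most
$$-(\sigma-\kappa)\|g_n\|^2+\ell\big(E(w_n,\overline w_n)-E(w_n)\big).$$
As $E$ is positive semidefinite, we have
$$E(w_n,\overline w_n)-E(w_n)\le\tfrac12\big(E(\overline w_n)-E(w_n)\big).$$
On the other hand, (3.4) and the convexity of $E$ give
$$\frac\ell{2s}\big(E(\overline w_{n+1})-E(\overline w_n)\big)\le\frac\ell2\big(E(w_n)-E(\overline w_n)\big).$$
The terms involving $E$ cancel, and (3.5) follows.

*Bounds for $V_n$.* Put $\delta=\|x_1-z\|$ and $R=\max_{1\le j\le N+1}\|x_j-z\|$. We have $\theta_1=0$, $h_1=0$, and $k_1=s(z-x_1)$. Hence $\psi_1\le4s\delta R$ and $E(\overline w_1)=s^2\delta^2$. As $p\le1$ and $\ell s/2=p-qr\le1$, it follows that
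$$V_1\le(\sigma+5)\delta R.\tag{3.8}$$

For a lower bound, Lemma 2.1(a) gives
$$\theta_n=\sum_{m<n}\pi_n(m)\phi(u_m,Az)-2\langle x_n-z,\ A^*h_n\rangle\ge-2\langle x_n-z,\ A^*h_n\rangle.$$
The choices $j=n$ and $j=0$ give $\psi_n\ge0$ and $\psi_n\ge-2\langle x_n-z,\overline\nu_n\rangle$. As $p\ge q\ge0$, we obtain
$$q\theta_n+p\psi_n\ge q(\theta_n+\psi_n)\ge-2q\langle x_n-z,\ k_n\rangle.$$
Since $\|y_n-z\|\le R$, this yields
$$V_n\ge\ell\|x_n-z\|^2-2q\langle x_n-z,\ y_n-z\rangle\ge\ell\|x_n-z\|^2-2qR^2.\tag{3.9}$$

Choose $n\in\{1,\dots,N+1\}$ with $\|x_n-z\|=R$. From (3.5), (3.8), and (3.9), we have $\sigma R^2\le V_n\le(\sigma+5)\delta R$. Thus $R\le(1+5/\sigma)\delta$, independently of $N$. Summing (3.5) now gives
$$(\sigma-\kappa)\sum_{n=1}^N\|g_n\|^2\le V_1-V_{N+1}\le(\sigma+5)\delta R+R^2.$$
The right-hand side is bounded independently of $N$, so (3.1) holds.

*Weak convergence.* Put $\varepsilon_n=\max\{\mu-1,0\}\sum_{j\ge n}\|g_j\|^2$, so that $\varepsilon_n\to0$. By (3.2), the sequence $\{\|x_n-z\|^2+\varepsilon_n\}$ is nonincreasing for every $z\in\Omega$. Hence $\{\|x_n-z\|\}$ converges.

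If $x_{n_j}\rightharpoonup x$, then $x\in C$ and $u_{n_j}\rightharpoonup Ax\in D$. As $g_n\to0$, Lemma 2.1(b) gives $x\in\Omega$. By Opial's lemma, $x_n\rightharpoonup\overline x$ for some $\overline x\in\Omega$.

Finally, let $D$ be convex, so that $\Omega$ is closed and convex. We adapt the argument of Takahashi and Toyoda [21]. Put $c_n=\|x_n-P_\Omega x_n\|^2+\varepsilon_n$. For $m\ge n$, (2.1) and the monotonicity just proved give
$$\|P_\Omega x_m-P_\Omega x_n\|^2\le\|x_m-P_\Omega x_n\|^2-\|x_m-P_\Omega x_m\|^2\le c_n-c_m.$$
Thus $\{c_n\}$ converges, and $\{P_\Omega x_n\}$ converges strongly to some $y$. Letting $n\to\infty$ in $\langle x_n-P_\Omega x_n,\ P_\Omega x_n-\overline x\rangle\ge0$ gives $y=\overline x$. $\square$

All our periodic orbits come from one construction, in which the steps are the vertex vectors of a regular simplex.

**Lemma 3.1.** *Let $N\ge2$, $\gamma=1+\kappa\ge1$, $t\in[0,1]$, and $\mu>0$ satisfy*
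$$\gamma\Big(1-\frac1\mu\Big)\ge\frac{\kappa+(N-2)t}N.\tag{3.10}$$
*Let $H_2=\mathbb R^N$, let $C=H_1$ be the subspace of vectors with coordinate sum zero, and let $A$ be the inclusion. Then there exist a finite set $D\subset H_1$ and a mapping $T:D\to H_2$ such that $T$ satisfies $(\mathrm H_t)$, $0\in F(T)$, and (1.2) with $\lambda=\mu$ has an orbit of least period $N$.*

*Proof.* Note that (3.10) implies $\mu\ge1$. Let $e_1,\dots,e_N$ be the standard basis, with indices taken modulo $N$, and put $e=\frac1N\sum_je_j$. Define
$$x_n=\frac\mu{2N}\sum_{j=0}^{N-1}(N-1-2j)\,e_{n+j},\qquad g_n=e_n-e+\sqrt{(\mu-1)(N-1)}\ e.$$
The points $x_1,\dots,x_N$ are distinct nonzero elements of $H_1$. Let $D=\{0,x_1,\dots,x_N\}$, $T0=0$, and $Tx_n=x_n-g_n$. As $A^*$ is the orthogonal projection onto $H_1$, we have
$$x_n-x_{n+1}=\mu(e_n-e)=\mu A^*g_n.$$
Therefore $\{x_n\}$ satisfies (1.2).

We verify $(\mathrm H_t)$. For $u=v$, it reads $\kappa\|Gu\|^2\ge0$. As $\|g_n\|^2=\mu(N-1)/N=2\langle x_n,g_n\rangle$, we have $\phi(x_n,0)=0$. This settles the pairs containing $0$, and it also gives $\phi(x_n,x_m)=-2\langle x_m,e_n\rangle$. Hence, for $n=m+j$ with $1\le j\le N-1$,
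$$\phi(x_n,x_m)=\frac\mu N\big(1-(N-2j)\big),\qquad\phi(x_m,x_n)=\frac\mu N\big(1+(N-2j)\big),$$
$$\langle g_n,g_m\rangle=\frac{\mu(N-1)-N}N.$$
The left-hand side of $(\mathrm H_t)$ at $(x_n,x_m)$ is therefore
$$\frac\mu N\Big\{\gamma N\Big(1-\frac1\mu\Big)-\kappa-(N-2j)t\Big\},$$
which is nonnegative by (3.10). $\square$

**Theorem 3.2.** *Let $(\alpha,\beta)$ be admissible and let $\mu>\Lambda(\alpha,\beta)$. There exist finite-dimensional spaces $H_1$ and $H_2$, a linear operator $A$ with $\|A\|=1$, and an $(\alpha,\beta)$-generalized hybrid mapping $T$ with finite domain such that, for $C=H_1$ and $\lambda=\mu$, the set $\Omega$ is nonempty and (1.2) has a nonconstant periodic orbit. Furthermore:*

(a) *If $\alpha+\beta-1\le2|\alpha-\beta-1|$, then $T$ can be taken to be defined on all of $H_2=\mathbb R^2$, with an orbit of period two. The value $\mu=\Lambda(\alpha,\beta)$ is also allowed.*

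(b) *If $\alpha=\beta$ or $\alpha-\beta=1$, then $T$ can be taken to be defined on all of $H_2$.*

*Proof.* For $t=\tau$, the right-hand side of (3.10) is $\tau+(\kappa-2\tau)/N$. Its infimum over $N\ge2$ is $\min\{\tau,\kappa/2\}$. By (2.2), condition (3.10) thus holds for some $N$. Lemmas 3.1 and 2.1 give the first assertion.

In case (a), we have $\kappa\le2\tau$. For $\mu\ge\Lambda(\alpha,\beta)$, condition (3.10) then holds with $N=2$ and $t=1$. By Lemma 2.2, the mapping of Lemma 3.1 extends to $\mathbb R^2$ and still satisfies $(\mathrm H_1)$, hence $(\mathrm H_\tau)$.

In case (b), we have $\tau\in\{0,1\}$, and Lemma 2.2 applies directly. $\square$

**Remark 3.1.** In case (a), which includes all admissible pairs in $[0,1]^2$, the exact range for everywhere defined mappings is $0<\lambda\|A\|^2<\Lambda(\alpha,\beta)$. Outside (a), we do not decide the endpoint $\lambda\|A\|^2=\Lambda(\alpha,\beta)$. Outside both (a) and (b), we do not decide whether everywhere defined mappings allow still longer steps.

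The projection $P_C$ in Theorem 3.1 cannot be replaced by an arbitrary quasi-nonexpansive mapping $U$ as in [12]. Indeed, take $U=-I$ in Example 2.1. Then $x_{n+1}=(2\lambda-1)x_n$ for $x_n<0$, and the only solution $0$ is not approached when $\lambda\ge1$.

**Remark 3.2.** For everywhere defined mappings with a fixed point, the nonadmissible pairs are degenerate. If $\alpha+\beta<1$, then $u=v$ in (1.3) gives $T=I$. If $\alpha+\beta=1$, then $-I$ satisfies (1.3), so the bound $1$ cannot be raised.

Now let $\alpha<\beta$ and $\alpha+\beta>1$, and assume after a translation that $T0=0$. Put $\rho=\alpha-\beta<0$. Using (2.3) in both orders gives $\phi(u,f)=0$ for all $u$ and all $f\in F(T)$. In particular, $\phi(u,v)=-2\langle v,Gu\rangle$.

Add (2.3) for $(u,v)$ to $-\rho$ times (2.3) for $(v,u)$. This gives $\langle f,Gv\rangle\le0$ for all $v$, where $f=(1+\rho)u-\alpha Gu$. Taking $v=f$ shows that $\|Gf\|^2=2\langle f,Gf\rangle\le0$, so $f\in F(T)$. Therefore
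$$0=\phi(u,f)=(\alpha+\beta-1)\|Gu\|^2,$$
and again $T=I$.

## 4. Applications

We apply the results of Section 3 to the combined problem of [12], to the split feasibility problem, and to mappings on the line $\alpha-\beta=1$.

### 4.1. Common fixed point and split common fixed point problems

For $C=H_1$, the iteration below is that of [12] with $U=I$ and constant coefficients. Here, the weight $a$ of the current iterate may be negative.

**Theorem 4.1.** *Let $A:H_1\to H_2$ be a nonzero bounded linear operator and let $C\subset H_1$ be nonempty, closed, and convex. Let $S_1,S_2:C\to H_1$ and $T:H_2\to H_2$ be $(\alpha,\beta)$-generalized hybrid for the same admissible pair. Suppose that*
$$\Omega\equiv F(S_1)\cap F(S_2)\cap A^{-1}F(T)\ne\emptyset.$$
*Let $b,c,d,\lambda>0$ satisfy $b+c+d\lambda\|A\|^2<\Lambda(\alpha,\beta)$, and put $a=1-b-c-d$. For $x_1\in C$, define*
$$x_{n+1}=P_C\Big(ax_n+bS_1x_n+cS_2x_n+d\big(I-\lambda A^*(I-T)A\big)x_n\Big).$$
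*Then $\{x_n\}$ converges weakly to the point $\overline x=\lim_{k\to\infty}P_\Omega x_k$ of $\Omega$.*

*Proof.* We use a product space, as in Pierra [17]. Equip $H_1\times H_1\times H_2$ with the squared norm $b\|v_1\|^2+c\|v_2\|^2+d\lambda\|v_3\|^2$. Define
$$\mathbf Ax=(x,x,Ax),\qquad\mathbf T(v_1,v_2,v_3)=(S_1v_1,S_2v_2,Tv_3),$$
where $\mathbf T$ has the closed convex domain $C\times C\times H_2$. Adding the three inequalities (1.3) with weights $b$, $c$, and $d\lambda$ shows that $\mathbf T$ is $(\alpha,\beta)$-generalized hybrid. Moreover,
$$\mathbf A^*(v_1,v_2,v_3)=bv_1+cv_2+d\lambda A^*v_3,\qquad\|\mathbf A\|^2=b+c+d\lambda\|A\|^2.$$
The iteration is (1.2) for $\mathbf A$ and $\mathbf T$ with step size $1$, and $C\cap\mathbf A^{-1}F(\mathbf T)=\Omega$. Hence Theorem 3.1 applies. $\square$

### 4.2. Split feasibility problems

A *retraction* onto $Q\subset H$ is a mapping $T:H\to Q$ that fixes every point of $Q$. It is *quasi-nonexpansive* if $\|Tu-v\|\le\|u-v\|$ for all $u\in H$ and $v\in Q$. Nonexpansive retractions other than $P_Q$ arise, for example, as the limit mappings in Baillon's ergodic theorem [2]. Their step size bound lies strictly between the bound $1$ for nonexpansive mappings and the bound $2$ for metric projections.

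**Theorem 4.2.** *Let $A:H_1\to H_2$ be a nonzero bounded linear operator. Let $C\subset H_1$ and $Q\subset H_2$ be closed and convex with $C\cap A^{-1}Q\ne\emptyset$. Let $T$ be a quasi-nonexpansive retraction of $H_2$ onto $Q$. If*
$$0<\lambda\|A\|^2<\frac43,$$
*then the sequence (1.2) converges weakly to a point of $C\cap A^{-1}Q$. For each value $\lambda\|A\|^2\ge4/3$, this conclusion fails in an example in which $T$ is a nonexpansive retraction of $\mathbb R^2$.*

*Proof.* As $Tu\in Q$, we have $\|Tu-Tv\|\le\|Tu-v\|$ for all $u$ and $v$. Thus $T$ is $(1,1)$-generalized hybrid. Since $\Lambda(1,1)=4/3$, Theorem 3.1 gives the first assertion.

For $\mu\ge4/3$, take the example of Lemma 3.1 with $N=2$, $\gamma=2$, and $t=1$. Let $Q$ be the convex hull of $\{0,Tx_1,Tx_2\}$. Condition $(\mathrm H_1)$ gives $\phi(x_i,\cdot)\ge0$ on $Q$. Hence $x_i\notin Q$, and $\|Tx_i-v\|\le\|x_i-v\|$ for all $v\in Q$. Furthermore,
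$$\|Tx_1-Tx_2\|=\frac{|\mu-2|}\mu\,\|x_1-x_2\|\le\|x_1-x_2\|.$$
Therefore the mapping on $Q\cup\{x_1,x_2\}$ that equals $I$ on $Q$ and $T$ on $\{x_1,x_2\}$ is nonexpansive. By Kirszbraun's theorem [9], it has a nonexpansive extension $\widetilde T$ to $\mathbb R^2$. Then $P_Q\widetilde T$ is a nonexpansive retraction onto $Q$ for which (1.2) has the same orbit of period two. $\square$

### 4.3. Nonspreading and hybrid mappings

On the line $\alpha-\beta=1$, we have $\Lambda(\alpha,\beta)=1$. For $\beta>0$, however, any periodic orbit at a step size just above this bound must have a long period.

**Theorem 4.3.** *Let $\beta\ge0$, $\alpha=\beta+1$, $N\ge2$, and $\mu>0$. The following are equivalent:*

(a) *There exist $A$, $C$, $\lambda$, and an $(\alpha,\beta)$-generalized hybrid mapping $T:H_2\to H_2$, with $\Omega\ne\emptyset$ and $\lambda\|A\|^2=\mu$, such that (1.2) has a nonconstant orbit satisfying $x_{n+N}=x_n$ for all $n$.*

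(b) $\displaystyle\mu\ge\frac{\alpha N}{\alpha N-\beta}$.

*Proof.* Here $\gamma=\alpha$, $\kappa=\beta$, and $\tau=0$. Thus (b) is the inequality $\gamma(1-1/\mu)\ge\kappa/N$, and it implies (a) by Lemmas 3.1 and 2.2.

Conversely, assume (a) and (2.4). Let $\widehat x$ and $\widehat g$ be the means of $x_n$ and $g_n$ over a period, and put $\Gamma=\sum_{n=1}^N\|g_n\|^2$. As the orbit is nonconstant, $\Gamma>0$. The mean of $w_n$ is $(0,\widehat g)$. Summing Lemma 2.3 over a period and using the convexity of $E$, we obtain
$$\sum_{n=1}^N\phi(u_n,Ay)\le(\mu-1)\Gamma-N\mu\|\widehat g\|^2\equiv\Phi\quad\text{for all }y\in C.$$
Taking $y\in\Omega$ shows that $\Phi\ge0$.

Next, sum $(\mathrm H_0)$ over all pairs $(u_n,u_m)$ with $1\le n,m\le N$. The diagonal terms contribute $\kappa\Gamma$, and the other terms are nonnegative. Hence
$$\kappa\Gamma\le N\sum_{n=1}^N\phi(u_n,A\widehat x)+\gamma N^2\|\widehat g\|^2\le\gamma N\Big(1-\frac1\mu\Big)\Gamma+N\Big(1-\frac\gamma\mu\Big)\Phi.$$
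If $\mu\le\gamma$, the last term is nonpositive and (b) follows. If $\mu>\gamma$, then $\gamma(1-1/\mu)>\kappa\ge\kappa/N$, so (b) holds as well. $\square$

Thus orbits of period $N$ first occur at $\lambda\|A\|^2=2N/(2N-1)$ for nonspreading mappings, and at $\lambda\|A\|^2=3N/(3N-1)$ for hybrid mappings.
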